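\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title[Convergence of iterative state and parameter estimation]{A short convergence proof for iterative observer-based state and parameter estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Aalto's convergence theorems for the method that combines back and forth nudging (BFN) for the initial state with a Gauss--Newton step for the parameters. For a skew-adjoint generator and colocated feedback, the difference of the backward and forward observers solves the adjoint equation of the output error problem. A BFN sweep is therefore exactly a gradient step, and the energy balance shows that this step is never too long. This solves the linear source estimation problem in closed form, and the bilinear problem follows by Gr\"onwall's inequality. The observer gain does not have to be small.

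\medskip
\noindent
{\it Keywords: Parameter estimation, back and forth nudging, output error minimization, Landweber iteration}

\smallskip
\noindent
{\it 2020 AMS subject classification: 93B30, 35R30, 93C05}
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we revisit the method of Aalto \cite{Aalto} for recovering the initial state and the parameters of a system from a noisy output on $[0,T]$. Each iteration runs an observer forward in time, updates the parameter by a Gauss--Newton step, and runs an observer backward in time. The main result of \cite{Aalto} is that the minimizer of an output error cost is an attractive fixed point of this iteration. We give an elementary proof, both for linear source estimation and for bilinear parameter estimation.

Let us describe the linear problem first, leaving the bilinear one to Section~\ref{sec:bilin}. The system is
\[
\dot z=Az+B\theta+\eta, \qquad y=Cz+\nu, \qquad z(0)=z_0,
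\]
with unknown noises $\eta$ and $\nu$. The state, output and parameter lie in separable Hilbert spaces $\Xs$, $\Ys$ and $\Theta$. We take $C\in\Ls(\Xs,\Ys)$ and $B\in L^2(0,T;\Ls(\Theta,\Xs))$, and the measurement $y$ may be any element of $L^2(0,T;\Ys)$. Given a prior $\theta_0$ and a gain $\kappa\ge0$, the cost is
\begin{equation} \label{eq:cost}
J(\zeta,\xi):=\langle \xi-\theta_0,U_0(\xi-\theta_0)\rangle+\int_0^T\norm{y-C\hat z[\zeta,\xi]}_{\Ys}^2dt,
\end{equation}
where $\hat z=\hat z[\zeta,\xi]$ solves
\begin{equation} \label{eq:obs}
\dot{\hat z}=A\hat z+\kappa C^*(y-C\hat z)+B\xi, \qquad \hat z(0)=\zeta.
\end{equation}
Our standing hypotheses are those of \cite{Aalto}. The generator $A$ is skew-adjoint, the weight $U_0$ is self-adjoint\footnote{No upper bound for $U_0$ is used. It may be unbounded, if the penalty is read as $\|U_0^{1/2}(\xi-\theta_0)\|^2$ and the first parameter estimate lies in $\theta_0+\mathcal{D}(U_0)$.} with $U_0\ge\delta I$ for some $\delta>0$, and the system is exactly observable: for some $\gamma>0$,
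\begin{equation} \label{eq:exact}
\norm{Ce^{A\cdot}x}_{L^2(0,T;\Ys)}\ge\gamma\norm{x}, \qquad x\in\Xs.
\end{equation}

The result consists of three theorems, which carry the same numbers here as in the arXiv version of \cite{Aalto}. Each comes out somewhat stronger. Theorem~\ref{thm:lin} gives global convergence in the linear case for every constant gain $\kappa>0$, where \cite{Aalto} needs a small one. Theorem~\ref{thm:nofb} treats gains tending to zero, without assuming that they are square summable. Theorem~\ref{thm:bilin} gives local convergence in the bilinear case for every gain, under a bound on the residual that does not deteriorate as $\kappa\to0$.

The proof in \cite{Aalto}, the only earlier one we know of, differentiates the error with respect to $\kappa$ at $\kappa=0$. It also uses a Schur complement argument for the existence of the minimizer and, in the bilinear case, a spectral radius estimate for the four blocks of a Fr\'echet derivative. We replace these steps by an exact formula, Lemma~\ref{lma:sweep}. It shows that a BFN sweep is a gradient step for $J$, with step length equal to the gain.

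The ingredients have precedents. The computation behind Lemma~\ref{lma:sweep} is made along the optimal trajectory in \cite[Theorem~3.3]{OEBFN} and \cite[Lemma~3.1 and Appendix~A]{Aalto}. Our point is that it is valid along every trajectory, and then describes the whole iteration. Observers are combined with adjoint formulations for initial state recovery in \cite{IMT} by Imperiale \emph{et al.}, and we claim no priority for the gradient interpretation in that setting. A close analogue is \cite{Maxwell}, where Maxwell identifies the Kozlov--Maz'ya method for elliptic Cauchy problems with the Landweber iteration \cite{Landweber} and justifies its step length by an energy identity. Finally, we eliminate the parameter as in the variable projection method of Golub and Pereyra \cite{GP}. No result of these papers is used in the proofs.

\section{Background and preliminary results}

\subsection{Observers and the BFN method}

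The BFN method was introduced by Auroux and Blum in \cite{AB05}, and its infinite-dimensional theory was developed by Ramdani \emph{et al.} in \cite{RTW}. With colocated feedback, one sweep consists of a forward observer $u$ and a backward observer $v$,
\begin{align}
\dot u&=Au+\kappa C^*(y-Cu)+f^+, & u(0)&=\zeta, \label{eq:fwd}\\
\dot v&=Av-\kappa C^*(y-Cv)+f^-, & v(T)&=u(T), \label{eq:bwd}
\end{align}
and it replaces the estimate $\zeta$ by $v(0)$. Both observers are written in the original time variable, so $v(t)$ is $\hat z^-(T-t)$ in the notation of \cite{Aalto}. The loads $f^\pm\in L^1(0,T;\Xs)$ will be equal, except in Section~\ref{sec:bilin}.

Solutions are meant in the mild sense. Since $e^{At}$ is a unitary group, the substitution $u\mapsto e^{-At}u$ turns each of our equations into an ordinary differential equation with bounded coefficients. We may thus subtract equations, and move bounded terms between the generator and the load.

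Let $A_\kappa:=A-\kappa C^*C$, and define $S:\Xs\to L^2(0,T;\Ys)$ by
\[
(Sx)(t):=Ce^{A_\kappa t}x, \qquad\text{so that}\qquad S^*r=\int_0^Te^{A_\kappa^*t}C^*r(t)\,dt.
\]
Outputs and residuals are always measured in the norm of $L^2(0,T;\Ys)$.

\subsection{Preliminary results}

We begin with two standard bounds for $S$. The lower one is a cruder form of \cite[Lemma~2.1]{Aalto}, obtained in the same way.

\begin{lma} \label{lma:S}
For all $\kappa\ge0$, $t\ge 0$ and $x\in\Xs$, we have $\norm{e^{A_\kappa t}}\le1$ and
\[
2\kappa\norm{Sx}^2\le\norm{x}^2, \qquad \gamma\norm{x}\le\big(1+\kappa T\norm{C}^2\big)\norm{Sx}.
\]
\end{lma}

\begin{proof}
For $x$ in the domain of $A$, skew-adjointness gives $\frac{d}{dt}\|e^{A_\kappa t}x\|^2=-2\kappa\|Ce^{A_\kappa t}x\|^2$. The first two claims follow by integration and density. For the third, apply $C$ to Duhamel's formula
\begin{equation} \label{eq:duhamel}
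e^{At}x=e^{A_\kappa t}x+\kappa\int_0^te^{A(t-s)}C^*(Sx)(s)\,ds,
\end{equation}
in which the integral has norm at most $\sqrt T\norm{C}\norm{Sx}$. Then take $L^2$-norms and use \eqref{eq:exact}.
\end{proof}

The rest of the paper is based on the next identity.

\begin{lma} \label{lma:sweep}
Let $u$ and $v$ solve \eqref{eq:fwd} and \eqref{eq:bwd}, and let $r:=y-Cu$. Then
\begin{equation} \label{eq:sweep}
v(t)-u(t)=\int_t^Te^{A_\kappa^*(s-t)}\big(2\kappa C^*r+f^+-f^-\big)(s)\,ds.
\end{equation}
In particular, $v(0)=\zeta+2\kappa S^*r$ if $f^+=f^-$.
\end{lma}

\begin{proof}
Put $w:=v-u$, so that $y-Cv=r-Cw$ and $w(T)=0$. Subtracting the two equations gives
\[
-\dot w=(-A-\kappa C^*C)w+2\kappa C^*r+f^+-f^-.
\]
As $-A-\kappa C^*C=A_\kappa^*$, solving backward from $T$ yields \eqref{eq:sweep}.
\end{proof}

Since $-2S^*r$ is the gradient of $\norm{r}^2$ with respect to $\zeta$, this is the gradient step mentioned in the Introduction. With a known load, its linear part is $I-2\kappa S^*S=e^{A_\kappa^*T}e^{A_\kappa T}$, the self-adjoint operator familiar from the BFN literature (see \cite{Haine,BASG}).

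\section{Linear parameter estimation} \label{sec:lin}

The method of \cite{Aalto} is an iterative version of the estimator of Moireau \emph{et al.} \cite{MCL}. We write its $j$th iteration, with gain $\kappa=\kappa_j$, as a map from $(\zeta,\theta)=(\hat\zeta_j,\hat\theta_j)$ to $(\zeta',\theta')=(\hat\zeta_{j+1},\hat\theta_{j+1})$. The sensitivity $\Pi$ and the operator $P:\Theta\to L^2(0,T;\Ys)$ are defined by
\[
\dot\Pi=A_\kappa\Pi+B, \qquad \Pi(0)=0, \qquad (P\xi)(t):=C\Pi(t)\xi.
\]
One computes $\hat z=\hat z[\zeta,\theta]$ and takes the Gauss--Newton step
\begin{equation} \label{eq:GN}
\theta'=\theta-(U_0+P^*P)^{-1}\big(U_0(\theta-\theta_0)-P^*(y-C\hat z)\big).
\end{equation}
(In \cite{Aalto}, $U_0+P^*P$ and $P^*(y-C\hat z)$ are called $U(T)$ and $\xi(T)$.) Then one sets $\zeta':=v(0)$, where
\[
\dot v=Av-\kappa C^*(y-Cv)+B\theta', \qquad v(T)=\hat z(T)+\Pi(T)(\theta'-\theta).
\]
In terms of the corrected trajectory $u:=\hat z+\Pi(\theta'-\theta)$ and its residual $r:=y-Cu$, the end condition is $v(T)=u(T)$. Multiplied by $U_0+P^*P$, equation \eqref{eq:GN} becomes
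\begin{equation} \label{eq:normal}
U_0(\theta'-\theta_0)=P^*r.
\end{equation}

To write the iteration in closed form, set $d:=y-C\hat z[0,\theta_0]$ and
\[
W:=(I+PU_0^{-1}P^*)^{-1}, \qquad L:=U_0^{-1}P^*W, \qquad H:=2S^*WS.
\]
The rate of convergence will be expressed through
\[
p:=T\norm{C}\norm{B}_{L^2}, \qquad a_\kappa:=\frac{2\delta\gamma^2}{(\delta+p^2)(1+\kappa T\norm{C}^2)^2}>0.
\]

\begin{lma} \label{lma:closed}
For every $\kappa\ge0$, the iteration is given by
\begin{equation} \label{eq:closed}
\zeta'=\zeta+2\kappa S^*W(d-S\zeta), \qquad \theta'=\theta_0+L(d-S\zeta),
\end{equation}
and
\begin{equation} \label{eq:contr}
\norm{I-\kappa H}\le1-\kappa a_\kappa.
\end{equation}
The cost $J$ has a unique minimizer $(\zeta^o,\theta^o)$, determined by
\begin{equation} \label{eq:min}
S^*W(d-S\zeta^o)=0, \qquad \theta^o=\theta_0+L(d-S\zeta^o).
\end{equation}
\end{lma}

\begin{proof}
By linearity, $u=\hat z[\zeta,\theta']$. Together with \eqref{eq:normal}, this gives
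\[
r=d-S\zeta-P(\theta'-\theta_0)=d-S\zeta-PU_0^{-1}P^*r,
\]
that is, $r=W(d-S\zeta)$. Now \eqref{eq:closed} follows from Lemma~\ref{lma:sweep} with $f^\pm=B\theta'$, and from \eqref{eq:normal}.

As $e^{A_\kappa t}$ is contractive, $\norm{\Pi(t)}\le\sqrt T\norm{B}_{L^2}$ and $\norm{P}\le p$. Hence $\frac{\delta}{\delta+p^2}I\le W\le I$, and Lemma~\ref{lma:S} yields $H\ge a_\kappa I$ and $\kappa H\le I$. Since $H$ is self-adjoint, \eqref{eq:contr} follows.

The cost is a convex quadratic function, so its minimizers are the solutions of the first order conditions
\begin{equation} \label{eq:opt}
S^*\chi=0, \qquad U_0(\theta^o-\theta_0)=P^*\chi, \qquad\text{where } \chi:=y-C\hat z[\zeta^o,\theta^o].
\end{equation}
The second condition is \eqref{eq:normal} for $\zeta=\zeta^o$. As above, its only solution is $\theta^o=\theta_0+L(d-S\zeta^o)$, with $\chi=W(d-S\zeta^o)$. Thus \eqref{eq:opt} is equivalent to \eqref{eq:min}, which has exactly one solution because $H$ is invertible.
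\end{proof}

\subsection{Optimization problem with feedback}

For a constant gain, convergence can be read off from the lemma.

\begin{thm} \label{thm:lin}
Let $\kappa_j=\kappa>0$ be any constant gain, and let $(\zeta^o,\theta^o)$ minimize \eqref{eq:cost} for this gain. Then $(\zeta^o,\theta^o)$ is a fixed point of the iteration, and the estimates converge to it geometrically from every starting point. More precisely,
\[
\norm{\zeta'-\zeta^o}\le(1-\kappa a_\kappa)\norm{\zeta-\zeta^o}\le\big(1-\alpha\kappa+2\alpha T\norm{C}^2\kappa^2\big)\norm{\zeta-\zeta^o},
\]
where $\alpha:=\min(\delta\gamma^2/p^2,\gamma^2)$ is the constant of \cite[Theorem~3.1]{Aalto}.
\end{thm}

\begin{proof}
By \eqref{eq:closed} and \eqref{eq:min},
\begin{equation} \label{eq:err}
\zeta'-\zeta^o=(I-\kappa H)(\zeta-\zeta^o), \qquad \theta'-\theta^o=-LS(\zeta-\zeta^o).
\end{equation}
Now \eqref{eq:contr} gives the first inequality and the convergence. The second inequality holds because $2\delta\gamma^2/(\delta+p^2)\ge\alpha$ and $(1+s)^{-2}\ge1-2s$ for $s\ge0$.
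\end{proof}

\subsection{Optimization problem without feedback}

The minimizer of the open loop cost is reached by letting the gains tend to zero. The next theorem covers, in particular, the gains with $\sum\kappa_j=\infty$ and $\sum\kappa_j^2<\infty$ considered in \cite{Aalto}.

\begin{thm} \label{thm:nofb}
Let $\kappa_j>0$, $\kappa_j\to0$ and $\sum_j\kappa_j=\infty$. Then, from every starting point, $(\hat\zeta_j,\hat\theta_j)$ converges in norm to the minimizer $(\zeta^o,\theta^o)$ of \eqref{eq:cost} with $\kappa=0$.
\end{thm}

\begin{proof}
Objects formed with the gain $\kappa_j$ carry the index $j$, and those formed with $\kappa=0$ carry none. By \eqref{eq:duhamel}, $\|e^{A_\kappa t}-e^{At}\|\le\kappa T\norm{C}^2$ on $[0,T]$. Hence $S_j$, $P_j$, $d_j$, $W_j$ and $L_j$ converge in norm to $S$, $P$, $d$, $W$ and $L$. By \eqref{eq:closed}, the error $x_j:=\hat\zeta_j-\zeta^o$ satisfies
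\[
x_{j+1}=(I-\kappa_jH_j)x_j+\kappa_jb_j, \qquad b_j:=2S_j^*W_j(d_j-S_j\zeta^o),
\]
and $b_j\to0$ by \eqref{eq:min}. Let $a:=\inf_ja_{\kappa_j}>0$ and $\epsilon>0$. For large $j$ we have $\norm{b_j}\le a\epsilon$, and then \eqref{eq:contr} gives
\[
\norm{x_{j+1}}-\epsilon\le(1-a\kappa_j)\big(\norm{x_j}-\epsilon\big).
\]
Since $0\le1-a\kappa_j\le e^{-a\kappa_j}$ and $\sum\kappa_j=\infty$, it follows that $\limsup\norm{x_j}\le\epsilon$. Thus $\hat\zeta_j\to\zeta^o$, and $\hat\theta_{j+1}=\theta_0+L_j(d_j-S_j\hat\zeta_j)\to\theta^o$.
\end{proof}

\section{Bilinear parameter estimation} \label{sec:bilin}

We now let the parameter enter through the generator, $\dot z=A(\theta)z+f+\eta$, with a known load $f\in L^1(0,T;\Xs)$. The gain $\kappa>0$ is constant. The cost is again \eqref{eq:cost}, with \eqref{eq:obs} replaced by
\[
\dot{\hat z}=A(\xi)\hat z+\kappa C^*(y-C\hat z)+f, \qquad \hat z(0)=\zeta.
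\]
As in \cite{Aalto}, we suppose that a local minimizer $(\zeta^o,\theta^o)$ is given. We write $z^o:=\hat z[\zeta^o,\theta^o]$ and $\chi:=y-Cz^o$.

\begin{assu} \label{assu}
We have $A(\theta)=A(0)+\Delta A(\theta)$ for a bounded linear map $\Delta A:\Theta\to\Ls(\Xs)$. The operator $A:=A(\theta^o)$ is skew-adjoint and satisfies \eqref{eq:exact}.
\end{assu}

In assumptions A1--A4 of \cite{Aalto}, each $A(\theta)$ is skew-adjoint for its own inner product on $\Xs$, and the resulting norms are equivalent. Following \cite[Appendix~A]{Aalto}, we equip $\Xs$ with the inner product belonging to $\theta^o$, and $C^*$ is the adjoint for this inner product. Assumption~\ref{assu} then follows from the hypotheses made there, and convergence in this norm implies convergence in all the others.

Define $\Lambda:\Xs\to\Ls(\Theta,\Xs)$ by $(\Lambda z)\xi:=\Delta A(\xi)z$. An iteration starting from $(\zeta,\theta)$ computes $\hat z=\hat z[\zeta,\theta]$ and the sensitivity
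\[
\dot{\hat\Pi}=(A(\theta)-\kappa C^*C)\hat\Pi+\Lambda\hat z, \qquad \hat\Pi(0)=0.
\]
It obtains $\theta'$ from \eqref{eq:GN}, with $\hat P:=C\hat\Pi$ in place of $P$. With $u:=\hat z+\hat\Pi(\theta'-\theta)$, it then sets $\zeta':=v(0)$, where
\[
\dot v=A(\theta')v-\kappa C^*(y-Cv)+f, \qquad v(T)=u(T).
\]
As in \eqref{eq:normal}, the residual $r:=y-Cu$ satisfies
\begin{equation} \label{eq:normal2}
U_0(\theta'-\theta_0)=\hat P^*r.
\end{equation}

Like \cite{Aalto}, we compare this with the linear problem for $A=A(\theta^o)$ and $B:=\Lambda z^o$. The symbols $S$, $\Pi$, $P$, $W$, $L$, $H$ and $a_\kappa$ refer to that problem. We shall show that \eqref{eq:err} remains true up to a small remainder.

\begin{thm} \label{thm:bilin}
Make Assumption~\ref{assu}, and let $\bar\kappa$ and $R$ be any numbers with $0<\kappa\le\bar\kappa$ and $\max_t\norm{z^o(t)}\le R$. There is $\epsilon>0$, depending only on
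\begin{equation} \label{eq:data}
T,\quad \gamma,\quad \delta,\quad \norm{C},\quad \norm{\Delta A},\quad \bar\kappa,\quad R,
\end{equation}
such that $(\zeta^o,\theta^o)$ is an attractive fixed point of the iteration if $\norm{\chi}\le\epsilon$. The estimates converge to it geometrically from all sufficiently close starting points.
\end{thm}

\begin{proof}
Denote the errors before the iteration by $x:=\zeta-\zeta^o$ and $e:=\theta-\theta^o$, and those after it by $x'$ and $e'$. Put
\[
m:=1+2\norm{LS}, \qquad \rho:=\max\big(\norm{x},\norm{e}/m\big), \qquad \sigma:=\rho+\norm{\chi},
\]
and assume $\rho\le1$ and $\norm{\chi}\le1$. The constants in $\Oh(\cdot)$ depend only on \eqref{eq:data}, and the bounds for states, sensitivities and loads are uniform on $[0,T]$. Note that $B$, $\Pi$, $P$, $S$, $W$, $L$, $m$ and $1/a_\kappa$ are all $\Oh(1)$.

{\bf Forward phase.} The differences $\hat z-z^o$ and $\hat\Pi-\Pi$ start from $x$ and $0$, and they satisfy
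\begin{align*}
\tfrac{d}{dt}(\hat z-z^o)&=\big(A_\kappa+\Delta A(e)\big)(\hat z-z^o)+Be,\\
\tfrac{d}{dt}(\hat\Pi-\Pi)&=\big(A_\kappa+\Delta A(e)\big)(\hat\Pi-\Pi)+\Delta A(e)\Pi+\Lambda(\hat z-z^o).
\end{align*}
Both are $\Oh(\rho)$ by Gr\"onwall's inequality. The first equation then gives $C(\hat z-z^o)=Sx+Pe+\Oh(\rho^2)$, so the first order conditions at the minimizer are again \eqref{eq:opt}. Subtracting the second of them from \eqref{eq:normal2}, we get
\begin{equation} \label{eq:diff}
U_0e'=\hat P^*(r-\chi)+(\hat P-P)^*\chi.
\end{equation}
Here $r-\chi=-C(u-z^o)=-\hat Pe'+\Oh(\rho)$, and so $(U_0+\hat P^*\hat P)e'=\Oh(\rho)$. As $U_0\ge\delta I$, it follows that $e'=\Oh(\rho)$. Therefore $u-\hat z$, $u-z^o$ and $r-\chi$ are also $\Oh(\rho)$.

Adding the equations for $\hat z$ and $\hat\Pi(\theta'-\theta)$ gives
\[
\dot u=A(\theta')u+\kappa C^*(y-Cu)+f-\Delta A(e'-e)(u-\hat z), \qquad u(0)=\zeta.
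\]
Thus $u$ solves \eqref{eq:fwd} with
\begin{equation} \label{eq:fplus}
f^+=f+\Delta A(e')u+\Oh(\rho^2)=f+Be'+\Oh(\rho^2),
\end{equation}
while $z^o$ solves it with load $f$ and initial state $\zeta^o$. From this and \eqref{eq:diff},
\[
r-\chi=-Sx-Pe'+\Oh(\rho^2), \qquad e'=U_0^{-1}P^*(r-\chi)+\Oh(\rho\sigma).
\]
Inserting the second relation into the first, as in the linear case, we obtain
\begin{equation} \label{eq:e}
r-\chi=-WSx+\Oh(\rho\sigma), \qquad e'=-LSx+\Oh(\rho\sigma).
\end{equation}

{\bf Backward phase.} The observer $v$ solves \eqref{eq:bwd} with $f^-=f+\Delta A(e')v$. By \eqref{eq:fplus},
\[
f^+-f^-=-\Delta A(e')(v-u)+\Oh(\rho^2).
\]
Since $r=\Oh(\sigma)$, formula \eqref{eq:sweep} and Gr\"onwall's inequality give $v-u=\Oh(\kappa\sigma+\rho^2)$. Hence $f^+-f^-=\Oh(\kappa\rho\sigma+\rho^2)$. Now use \eqref{eq:sweep} at $t=0$, and then $S^*\chi=0$ and \eqref{eq:e}:
\begin{equation} \label{eq:x}
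x'=x+2\kappa S^*r+\Oh(\kappa\rho\sigma+\rho^2)=(I-\kappa H)x+\Oh(\kappa\rho\sigma+\rho^2).
\end{equation}

{\bf Conclusion.} By \eqref{eq:x}, \eqref{eq:contr}, \eqref{eq:e} and the choice of $m$, there are $a\in(0,a_\kappa]$ and $c\ge1$, depending only on \eqref{eq:data}, such that
\[
\norm{x'}\le\big(1-\kappa a+c\kappa\norm{\chi}+c\rho\big)\rho, \qquad
\norm{e'}/m\le\big(\tfrac12+c\norm{\chi}+c\rho\big)\rho.
\]
Choose $\epsilon:=\min(a/2,1/4)/c$, and note that $\kappa a\le1$ by \eqref{eq:contr}. If $\norm{\chi}\le\epsilon$ and $\rho\le\kappa a/(8c)$, then
\[
\max\big(\norm{x'},\norm{e'}/m\big)\le(1-\kappa a/8)\,\rho.
\]
The case $\rho=0$ shows that $(\zeta^o,\theta^o)$ is a fixed point. The ball $\rho\le\kappa a/(8c)$ is mapped into itself, and in it the error decays geometrically.
\end{proof}

\begin{rmk}
The residual allowed by the proof in \cite{Aalto} tends to zero with the gain (see Remark~4.3 there), whereas our $\epsilon$ serves for all $\kappa\in(0,\bar\kappa]$. The radius of the ball found above is proportional to $\kappa$, however. We therefore do not claim a bilinear counterpart of Theorem~\ref{thm:nofb}, which is also left open in \cite{Aalto}.
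\end{rmk}

\end{document}
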